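# Exact Uniqueness Conditions for Multidimensional Harmonic Retrieval: A Dichotomy and an Exponential Lower Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—When few snapshots are available, uniqueness in Multidimensional Harmonic Retrieval (MHR) is certified by rank conditions on spatially smoothed matrices. These conditions are sufficient. We determine when an easily checked condition can also be necessary, for noiseless data on arrays in which one dimension grows while the other dimensions and the number of snapshots are fixed. For a short list of formats, a known rank condition is exact. For every other format, we construct data whose decompositions correspond one-to-one to the zero-sum subsets of a prescribed list of numbers. It follows that any exact condition based on ranks of matrices that are polynomial in the amplitudes needs exponential size or degree, and that deciding uniqueness is coNP-hard. For one snapshot in two dimensions, the transition lies between three and four rows for complex generators, and between two and three rows for unit norm generators. The lower bounds concern the worst case.**

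***Index Terms*—multidimensional harmonic retrieval, uniqueness, spatial smoothing, canonical polyadic decomposition, lower bound.**

## I. Introduction

Multidimensional Harmonic Retrieval (MHR) is the problem of writing data sampled on a rectangular grid as a short sum of exponentials. In array processing and channel sounding the exponentials represent physical sources or paths, so it matters whether another sum explains the same data.

Sidiropoulos [1] studied this question through the Canonical Polyadic Decomposition (CPD). Further conditions were obtained from spatial smoothing [2], [3], [4] and from multivariate Prony methods [5]. Sørensen and De Lathauwer [6] used coupled CPD to exploit all shift-invariances jointly. If the amplitude matrix has full column rank, they characterize uniqueness up to a degenerate exception. If it does not, for instance with one snapshot, they give rank conditions that are easy to check but only sufficient.

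We ask how far the latter conditions can be improved, and in particular whether a condition of comparable size can be necessary and sufficient. Consider an $I_1\times\cdots\times I_N$ array with $M$ snapshots. In the *complex model* the generators are arbitrary complex numbers. In the *unit norm model* they lie on the unit circle, also in competing decompositions. Define

$$s=\sum_{n=2}^N (I_n-1)+\begin{cases}0&\text{in the complex model with } M=1,\\ 1&\text{otherwise.}\end{cases}\tag{1}$$

If $I_1$ grows and $I_2,\dots,I_N,M$ are fixed, the answer depends only on $s$.

- If $s\le2$, a rank condition from [4], [6] is necessary and sufficient (Theorem III.1).
- If $s\ge3$, every exact condition based on ranks of matrices that are polynomial in the amplitudes has size or degree exponential in $I_1$, for odd $I_1$ and a suitable number of harmonics (Theorem V.1). This needs no complexity assumption. Moreover, deciding uniqueness is coNP-hard (Theorem V.2).

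| Setting | All formats with $s\le2$ | Smallest formats with $s\ge3$ |
|---|---|---|
| Complex, $M=1$ | $I_1$, $I_1\times2$, $I_1\times3$, $I_1\times2\times2$ | $I_1\times4$, $I_1\times3\times2$, $I_1\times2\times2\times2$ |
| Complex, $M\ge2$; or unit norm, any $M$ | $I_1$, $I_1\times2$ | $I_1\times3$, $I_1\times2\times2$ |

We also locate the transition in the number $R$ of harmonics. Take the complex model, one snapshot of an $I_1\times4$ array, and distinct generators in the first mode. The rank condition is exact for $R\le I_1$ (Theorem III.2). It can fail to be exact for $R=I_1+3$. For every $\varepsilon>0$, the problem is coNP-hard for $R\le I_1+I_1^{\varepsilon}$.

Several ingredients have precedents. Theorem III.1 adapts the uniqueness criterion for minimal partial realizations [7], [8], and our main contribution is the case $s\ge3$. Curves through the terms of a decomposition are a known source of non-uniqueness [9]. Angelini and Chiantini [10] showed for ternary forms that uniqueness can depend on the amplitudes when the points are fixed. Tensor rank is NP-hard when several dimensions grow [11], [12], whereas one-dimensional retrieval over $\mathbb C$ admits fast algorithms [13]. In our lower bounds only one dimension grows, and it has Vandermonde structure. The construction uses a degree argument in the spirit of Massey [14] and a Reed–Solomon parity check; see [15] for hardness results on these codes.

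Section II collects the prerequisites. Section III treats the cases in which the rank condition is exact. Section IV gives the construction, Section V derives the lower bounds, and Section VI concludes.

*Notation:* The symbols $\otimes$ and $\odot$ stand for the tensor and Khatri–Rao products, and $^*$ for conjugation. We write $I=I_1$, $\mathbf a_J(z)=[1,z,\dots,z^{J-1}]^T$ and $\mathbf a_J(\infty)=[0,\dots,0,1]^T$. A dot denotes the derivative. The degree of a rational function is the degree of its numerator minus that of its denominator. For an array of rational functions it is the maximum over the entries.

## II. Algebraic Foundations

### A. The MHR model

Let $I_n\ge2$ for all $n$, and consider

$$\mathcal X=\sum_{r=1}^R \mathbf a_{I_1}(z_{r,1})\otimes\cdots\otimes\mathbf a_{I_N}(z_{r,N})\otimes\mathbf c_r ,\tag{2}$$

with generators $z_{r,n}\in\mathbb C$ and nonzero amplitude vectors $\mathbf c_r\in\mathbb C^M$. Put $\mathbf C=[\mathbf c_1,\dots,\mathbf c_R]$. The terms of (2) are called harmonics. Decompositions that differ only in the order of their terms are identified. We call (2) *unique* if $\mathcal X$ has no other decomposition into at most $R$ harmonics of the model.

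### B. Spatial smoothing and forward-backward averaging

Let $\mathbf A^{(K,n)}=[\mathbf a_K(z_{1,n}),\dots,\mathbf a_K(z_{R,n})]$. For window lengths with $K_n+L_n=I_n+1$, define

$$\begin{aligned}\mathbf B_{\rm SS}&=\mathbf A^{(K_1-1,1)}\odot\mathbf A^{(K_2,2)}\odot\cdots\odot\mathbf A^{(K_N,N)},\\ \mathbf C_{\rm SS}&=\mathbf A^{(L_1,1)}\odot\cdots\odot\mathbf A^{(L_N,N)}\odot\mathbf C .\end{aligned}$$

In the unit norm model we use Forward-Backward Averaging (FBA). This means that $\mathbf C$ is replaced by the matrix $\mathbf C_{\rm FBA}$ whose $r$th column stacks $\mathbf c_r$ and $\mathbf c_r^*\prod_n z_{r,n}^{1-I_n}$. The next result is [6, Theorem IV.5] applied to the first mode, combined with [6, Section IV-C].

**Theorem II.1.** *Decomposition (2) is unique if, for some window lengths,*

$$\begin{cases}\mathbf B_{\rm SS}\text{ and }\mathbf C_{\rm SS}\text{ have full column rank},\\ z_{1,1},\dots,z_{R,1}\text{ are distinct.}\end{cases}\tag{3}$$

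### C. Real coordinates for unit norm generators

For $\mathbf u=(u_0,u_1)$, let $\boldsymbol\nu_J(\mathbf u)=[u_0^{J-1},u_0^{J-2}u_1,\dots,u_1^{J-1}]^T$. Repeated smoothing gives an injective linear map with real coefficients that sends $\boldsymbol\nu_J(\mathbf u)$ to $\mathbf u^{\otimes(J-1)}$.

The Cayley transform is the invertible matrix $\boldsymbol\Phi_J$, with Gaussian integer entries, defined by

$$\boldsymbol\Phi_J\boldsymbol\nu_J(\mathbf u)=\boldsymbol\nu_J(u_0-iu_1,\;u_0+iu_1).\tag{4}$$

Up to scaling, every Vandermonde vector has the form (4). Those with unit norm generators are exactly the ones obtained from real $\mathbf u\neq\mathbf 0$.

### D. Generating functions

A sequence $\mathcal T_l=\sum_r z_r^l\,\mathcal U_r$ has the generating function

$$\sum_r\frac{\mathcal U_r}{z-z_r}=\sum_{l\ge0}\mathcal T_l\,z^{-l-1}.$$

The first $J$ samples vanish if and only if this function has degree at most $-J-1$. We will often use the following *pole count*: a nonzero rational function with at most $j$ finite poles, all simple, has degree at least $-j$.

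## III. Cases in Which the Rank Condition Is Exact

### A. Formats with $s\le2$

**Theorem III.1.** *In either model, let $s\le2$. Then (2) is unique if and only if (3) holds for some window lengths. Otherwise $\mathcal X$ has infinitely many decompositions into $R$ harmonics.*

*Proof.* Sufficiency is Theorem II.1. For the converse, we first arrange the data as matrices

$$\mathbf T_l=\mathbf B\mathbf Z^l\mathbf E^T,\qquad 0\le l<I,\tag{5}$$

with $\mathbf Z$ diagonal. In the complex model, $\mathbf Z=\operatorname{diag}(z_{r,1})$ and the columns of $\mathbf B$ and $\mathbf E$ are as follows.

- For formats $I$ and $I\times2$, take $\mathbf b_r=1$ and $\mathbf b_r=\mathbf a_2(z_{r,2})$, respectively, and $\mathbf e_r=\mathbf c_r$.
- For $I\times2\times2$, take $\mathbf b_r=\mathbf a_2(z_{r,2})$ and $\mathbf e_r=c_r\mathbf a_2(z_{r,3})$.
- For $I\times3$, take $\mathbf b_r=\mathbf e_r=\sqrt{c_r}\,\mathbf a_2(z_{r,2})$. We call this the symmetric case.

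In the unit norm model only $I$ and $I\times2$ occur. After a common rotation of the generators in each mode, we have $z_{r,n}=(1+iy_{r,n})/(1-iy_{r,n})$ with real $y_{r,n}$. The inverse Cayley transforms give data with generators $y_{r,n}$ and amplitudes $\mu_r\mathbf c_r$, where $\mu_r=\prod_n(1-iy_{r,n})^{1-I_n}$. Let $\mathbf e_r$ stack the real and imaginary parts of $\mu_r\mathbf c_r$. Then (5) holds over $\mathbb R$, and we work over $\mathbb R$ below. Since $\mu_r^*/\mu_r=\prod_nz_{r,n}^{1-I_n}$, the matrix $\mathbf E$ equals $\mathbf C_{\rm FBA}$ up to column scaling and an invertible row transformation.

In all cases, a rank-1 matrix close to $\mathbf b_r\mathbf e_r^T$, together with a number close to the $r$th diagonal entry of $\mathbf Z$, represents a harmonic of the model. In the symmetric case the matrix must be symmetric.

Suppose that $z_{1,1}=z_{2,1}$. Multiply both $[\mathbf b_1,\mathbf b_2]$ and $[\mathbf e_1,\mathbf e_2]$ on the right by the rotation through an angle $\theta$. This preserves (5) and any symmetry. The first rank-1 term is analytic in $\theta$ and equals $\mathbf b_2\mathbf e_2^T$ at $\theta=\pi/2$. It therefore takes infinitely many values near $\theta=0$, unless the two harmonics are equal. Two equal harmonics can be reweighted in infinitely many ways.

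Now suppose that the $z_{r,1}$ are distinct. Let $\alpha$ be the least integer such that the stack of $\mathbf B,\mathbf B\mathbf Z,\dots,\mathbf B\mathbf Z^{\alpha-1}$ has full column rank. Define $\beta$ in the same way from $\mathbf E$. If (3) fails for all windows, then $\alpha+\beta>I$. Choose nonzero vectors $\mathbf f,\mathbf g$ with

$$\mathbf B\mathbf Z^j\mathbf f=\mathbf 0\quad(0\le j\le\alpha-2),\qquad \mathbf E\mathbf Z^j\mathbf g=\mathbf 0\quad(0\le j\le\beta-2),$$

taking $\mathbf f=\mathbf g$ in the symmetric case. Put $\mathbf Z_\theta=\mathbf Z+\theta\mathbf f\mathbf g^T$. Expanding the power shows that $\mathbf B(\mathbf Z_\theta^l-\mathbf Z^l)\mathbf E^T$ vanishes for $l\le\alpha+\beta-2$, and hence for all $l<I$. For $l=\alpha+\beta-1$ it equals

$$\theta\,(\mathbf B\mathbf Z^{\alpha-1}\mathbf f)(\mathbf E\mathbf Z^{\beta-1}\mathbf g)^T,\tag{6}$$

where both vectors are nonzero.

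For small $\theta$, the eigenvalues of $\mathbf Z_\theta$ are simple, and they are real in the unit norm model. Its spectral projectors $\boldsymbol\Pi_r$ give rank-1 matrices $\mathbf B\boldsymbol\Pi_r\mathbf E^T$ close to $\mathbf b_r\mathbf e_r^T$, which are symmetric in the symmetric case. We obtain a decomposition of $\mathcal X$ for each small $\theta$. By (6), these are all different. ∎

### B. Two-dimensional retrieval with $R\le I_1$

**Theorem III.2.** *Consider the complex model with $N=2$, $M=1$ and any $I_2$. Assume that $R\le I_1$ and that the $z_{r,1}$ are distinct. Then (2) is unique if and only if (3) holds for some window lengths.*

*Proof.* By Theorems II.1 and III.1, it suffices to prove necessity for $s=I_2-1\ge3$. Write $z_r=z_{r,1}$, $\mathbf u_r=\mathbf a_2(z_{r,2})$, $t=\lfloor s/2\rfloor$ and $t'=s-t$. Let $\alpha$ be the least $K$ for which the vectors $\mathbf a_K(z_r)\otimes\mathbf u_r^{\otimes t}$ are independent. Define $\alpha'\le\alpha$ in the same way from $t'$. If (3) fails for all windows, then $\alpha+\alpha'>I\ge R$, so $2\alpha>R$.

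By minimality there are nonzero functions

$$F=\sum_r\frac{d_r\mathbf u_r^{\otimes t}}{z-z_r},\qquad F'=\sum_r\frac{d'_r\mathbf u_r^{\otimes t'}}{z-z_r}$$

of degrees at most $-\alpha$ and $-\alpha'$. If $F$ has $j$ poles, its numerator has degree at most $j-\alpha<j/2$. The $2\times2$ minors of the $2\times2^{t-1}$ unfolding of this numerator vanish at the $j$ poles, and hence identically. The numerator is symmetric, so it is a polynomial multiple of $\mathbf v(z)^{\otimes t}$, where $\mathbf v$ is a pair of coprime polynomials.

Let $e=\deg\mathbf v$, and let $S$ be the set of indices $r$ for which $\mathbf u_r$ is proportional to $\mathbf v(z_r)$. Then $j\le|S|$, so $\alpha\le|S|-te$.

Contract one factor of $F'$ with $\det(\,\cdot\,,\mathbf v(z))$. The result has at most $R-|S|$ poles, and its degree is at most $e-\alpha'<e+\alpha-R\le|S|-R$. By the pole count it is zero. Thus $F'=\delta\,\mathbf v^{\otimes t'}$, where $\delta$ has at most $|S|$ poles, all simple. This gives $\alpha'\le|S|-t'e$. Adding the two bounds yields $2|S|>I+se$.

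There is a linear map that sends $\mathbf a_{I+se}(z)$ to $\mathbf a_I(z)\otimes\boldsymbol\nu_{I_2}(\mathbf v(z))$. The harmonics indexed by $S$ are therefore the images of $|S|$ one-dimensional harmonics with fewer than $2|S|$ samples. By the proof of Theorem III.1, the sum of the latter has other decompositions arbitrarily close to the given one. The first entry of $\mathbf v$ is nonzero near each $z_r$ with $r\in S$, so their images give other decompositions of $\mathcal X$. ∎

## IV. A Construction for All Other Formats

For $\mathbf w\in\mathbb R^k$, call $S\subseteq\{1,\dots,k\}$ a *zero-sum set* if $\sum_{j\in S}w_j=0$. The empty set is included.

**Theorem IV.1.** *In either model, let $s\ge3$. Let $k\ge2$ be even, let $I_1\ge20k+3$ be odd, let $W$ be a positive integer, and put*

$$R=I_1-1+(s-1)k .$$

*There exist unit norm generators $\{z_{r,n}\}$, distinct in the first mode, and amplitude matrices $\mathbf C(\mathbf w)$, defined for all $\mathbf w\in\mathbb R^k$ with $1\le|w_j|\le W$, such that the following hold.*

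1. *The tensor (2) has no decomposition into fewer than $R$ harmonics. Its decompositions into $R$ harmonics are in bijection with the zero-sum sets of $\mathbf w$.*
2. *Each column of $\mathbf C(\mathbf w)$ is a fixed vector divided by a nonvanishing real affine function of $1/w_1,\dots,1/w_k$.*
3. *For integer $\mathbf w$, the generators and amplitudes are Gaussian rationals, computable in time polynomial in $I_1$, $s$, $M$ and $\log W$.*
4. *In the complex model, these generators and amplitudes satisfy (3) once $I_1$ is increased by $4k$.*

We first work in $\mathbb C^I\otimes(\mathbb C^2)^{\otimes s}$. A *binary term* is a nonzero tensor $\mathbf a_I(y)\otimes\mathbf u_1\otimes\cdots\otimes\mathbf u_s$, where $y\in\mathbb C\cup\{\infty\}$ and the $\mathbf u_j\in\mathbb C^2$ are arbitrary. We say that the term lies at $y$.

We will place $R/2$ terms on each of two curves and show that every competing decomposition stays on these curves. Its change along each curve is then described by one polynomial. A tangency of the curves forces the two polynomials to be opposite, and each of $k$ further crossings leaves a choice between two values.

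### A. The two curves and the amplitudes

Put $L=(I-1)/2$ and $m=R/2=L+(s-1)k/2$. Then $m\ge L\ge10k+1$ and $m\ge s$. Define

$$\eta=W^{-1}(16m)^{-2m},\qquad \lambda=1+\eta,$$

$$P_+(z)=\prod_{l=1}^m\Big(1+\frac zl\Big),\qquad P_-(z)=P_+(z/\lambda),$$

$$\omega(z)=\prod_{j=1}^k(z-j),\qquad q(z)=z^k\omega(z).$$

The $2m$ roots of $P_+P_-$ are negative and distinct. We call the roots $0,1,\dots,k$ of $q$ the *nodes*.

Let $\gamma$ be the power series of $(P_-/P_+)^{2/s}$ at $0$, with $\gamma(0)=1$. Let $p$ be the truncation of the series $\omega/(\gamma-\lambda)$ to degree less than $k$. The two curves are given by

$$\mathbf v_+=(z^k,\;p),\qquad \mathbf v_-=(\lambda z^k,\;\lambda p+\omega).$$

By construction,

$$\det(\mathbf v_+,\mathbf v_-)=q,\qquad \mathbf v_-\equiv\gamma\mathbf v_+\pmod{z^k},\qquad \mathbf v_-(j)=\lambda\mathbf v_+(j)\tag{7}$$

for $1\le j\le k$. Both vectors have degree $k$. Neither vanishes anywhere, since $p(0)\ne0$.

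The list $\mathbf w$ enters only through the amplitudes. Put $\kappa=8^m\eta$ and

$$\rho_j=\frac1{w_j\,\dot\omega(j)\,\dot q(j)}\left(\frac{P_-(j)^2}{\lambda^sP_+(j)}-P_+(j)\right),$$

$$\sigma_+=q\cdot\Big(\kappa+\sum_{j=1}^k\frac{\rho_j}{z-j}\Big),\qquad\sigma_-=\kappa q .\tag{8}$$

The $\sigma_\pm$ are polynomials of degree $2k$, divisible by $z^k$. We have $\lambda^{-m}\le P_-(j)/P_+(j)\le1$ and $P_+(j)=\binom{m+j}{m}\le4^m$. Hence $0<|\rho_j|\le3m\,4^m\eta$, and $\sum_j|\rho_j|<\kappa$. It follows that

$$0<\sigma_\pm(y)/q(y)<2\kappa\qquad\text{for real }y<0.\tag{9}$$

For real polynomials $Q_+,Q_-$ of degree $m$ with simple negative roots, let $D(Q_+,Q_-)$ be the collection of the $R$ binary terms

$$\frac{\mathbf a_I(y)\otimes\mathbf v_\pm(y)^{\otimes s}}{q(y)\,\sigma_\pm(y)\,\dot Q_\pm(y)},\qquad Q_\pm(y)=0,\tag{10}$$

where both signs are used. We define $\mathcal T$ as the sum of the terms in $D(P_+,P_-)$, and $G$ as their generating function.

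For $S\subseteq\{1,\dots,k\}$, let

$$h_S(z)=\sum_{j\in S}w_j\,\frac{\omega(z)}{z-j}.$$

This is the polynomial of degree less than $k$ that takes the value $w_j\dot\omega(j)$ at $j\in S$ and vanishes on the rest of $\{1,\dots,k\}$. Its degree is at most $k-2$ exactly when $S$ is a zero-sum set.

**Lemma IV.2.** *The polynomials $P_++h_S\sigma_+$ and $P_--h_S\sigma_-$ have degree $m$ and simple negative roots.*

*Proof.* The degree is $m$ because $\deg(h_S\sigma_\pm)<3k<m$. Consider the points $y=-l-\frac12$ for $0\le l\le m$. Since $m\eta\le\frac14$, each of $P_\pm$ alternates in sign on these points, and $|P_\pm(y)|\ge(8m)^{-m}$. At the same points, $|h_S(y)|\le\frac12W(2m)^k$ and $|q(y)|\le(2m)^{2k}$. By (9),

$$|h_S(y)\sigma_\pm(y)|\le W\kappa(2m)^{3k}\le(16m)^{-m}<(8m)^{-m}.$$

Thus all $m$ sign changes persist. ∎

### B. The conditions at the nodes

**Lemma IV.3.** *Let $h_\pm$ be polynomials of degree at most $k-2$, and assume that $Q_\pm=P_\pm+h_\pm\sigma_\pm$ do not vanish at any node. Then*

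$$\Delta=\frac{h_+}{qP_+Q_+}\,\mathbf v_+^{\otimes s}+\frac{h_-}{qP_-Q_-}\,\mathbf v_-^{\otimes s}\tag{11}$$

*has no pole at any node if and only if $h_+=-h_-=h_S$ for a zero-sum set $S$.*

*Proof.* Modulo $z^k$ we have $Q_\pm\equiv P_\pm$. By (7) and $\gamma^s=P_-^2/P_+^2$,

$$q\Delta\equiv\frac{h_++h_-}{P_+^2}\,\mathbf v_+^{\otimes s}\pmod{z^k}.$$

So $\Delta$ is regular at $0$ if and only if $h_-=-h_+$. Assume this, and write $h=h_+$.

At a node $j\ge1$ we have $Q_-(j)=P_-(j)$. By (7), regularity at $j$ means

$$h(j)\left(\frac1{P_+(j)Q_+(j)}-\frac{\lambda^s}{P_-(j)^2}\right)=0 .$$

Here $Q_+(j)=P_+(j)+h(j)\rho_j\dot q(j)$ with $\rho_j\neq0$. By the definition of $\rho_j$, the equation holds if and only if $h(j)\in\{0,\,w_j\dot\omega(j)\}$. These $k$ conditions say that $h=h_S$ for some $S$. The degree bound says that $S$ is a zero-sum set. ∎

### C. Ranks of the smoothed factor matrices

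Define linear forms on $\mathbb C^2$, with coefficients of degree at most $k$ in $z$, by $\ell_\pm(\mathbf u)=\det(\mathbf u,\mathbf v_\pm(z))$. Then $\ell_\pm(\mathbf v_\pm)=0$ and $\ell_-(\mathbf v_+)=-\ell_+(\mathbf v_-)=q$.

**Lemma IV.4.** *Let $K\ge2k$ and $t\ge1$. The $R$ vectors $\mathbf a_K(x)\otimes\mathbf v_\pm(x)^{\otimes t}$, where $P_\pm(x)=0$, span a space of dimension at least $2\min(m,\,K+(t-2)k)$.*

*Proof.* Let $f_0,f_1$ be the entries of $\mathbf v_+$. They are coprime, and $\deg f_1\le\deg f_0=k$. For $J\ge k$, every polynomial of degree less than $J+k$ has the form $g_0f_0+g_1f_1$ with $\deg g_0,\deg g_1<J$. Indeed, solve for $g_1$ modulo $f_0$ and divide the remainder by $f_0$.

By iteration, every polynomial $g$ of degree less than $K+(t-2)k$ equals $\psi(\mathbf v_+^{\otimes(t-1)})$ for a linear form $\psi$ with polynomial coefficients of degree less than $K-k$. The form $\ell_-\otimes\psi$ has degree less than $K$, so its coefficients define a linear functional on $\mathbb C^K\otimes(\mathbb C^2)^{\otimes t}$. This functional vanishes on the vectors with sign $-$. It takes the values $q(x)g(x)$ on those with sign $+$.

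As $g$ varies, these value vectors span a space of dimension $\min(m,K+(t-2)k)$. The same argument applies with the signs exchanged, and the two dimensions add. ∎

### D. All decompositions of $\mathcal T$

**Proposition IV.5.** *The decompositions of $\mathcal T$ into at most $R$ binary terms are exactly*

$$D(P_++h_S\sigma_+,\;P_--h_S\sigma_-),\qquad S\text{ a zero-sum set}.\tag{12}$$

*Different sets $S$ give different decompositions.*

*Proof.* Let $S$ be a zero-sum set. Put $h_\pm=\pm h_S$ and $Q_\pm=P_\pm+h_\pm\sigma_\pm$. By Lemmas IV.2 and IV.3, the function (11) has poles only on the negative axis. There $q\sigma_\pm\ne0$, and

$$\frac{h_\pm}{qP_\pm Q_\pm}=\frac1{q\sigma_\pm}\Big(\frac1{P_\pm}-\frac1{Q_\pm}\Big).$$

The degree of (11) is at most $k-2-2k-2m+sk=-I-1$. By partial fractions, (11) is the difference between the generating functions of $D(P_+,P_-)$ and $D(Q_+,Q_-)$. Their first $I$ samples therefore agree, so (12) is a decomposition of $\mathcal T$. It determines the roots of $Q_+$, because $\mathbf v_+$ and $\mathbf v_-$ are independent away from the nodes. Since $Q_+(0)=1$, it determines $Q_+$ and hence $S$.

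Conversely, take any decomposition of $\mathcal T$ into at most $R$ binary terms. For $y\in\mathbb C$, write the sum of its terms at $y$ as $\mathbf a_I(y)\otimes\mathcal U_y$. Put

$$\Delta=G-\sum_{y\in\mathbb C}\frac{\mathcal U_y}{z-y}.$$

Terms at $\infty$ affect only the last sample. Hence $\deg\Delta\le-I$, and $\deg\Delta\le-I-1$ if there are no such terms.

*Step 1: the form of $\Delta$.* Smooth $\mathcal T$ into a block Hankel matrix $\mathbf H$. Its rows are indexed by a shift $0\le l<L$ and the first $\lceil s/2\rceil\ge2$ binary factors. Its columns are indexed by a shift $0\le l'<L$ and the remaining factors. The entries come from sample $l+l'\le I-3$, so terms at $\infty$ do not contribute.

Both groups contain at least $(s-1)/2$ factors. By Lemma IV.4, the two factor matrices of $\mathbf H$ given by $D(P_+,P_-)$ have rank at least $R-4k$. Sylvester's inequality gives $\operatorname{rank}\mathbf H\ge R-8k$.

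Consider the linear map

$$\Psi:\ \mathbf a_L(z)\otimes\mathbf u_1\otimes\mathbf u_2\otimes\mathcal V\ \longmapsto\ \ell_+(\mathbf u_1)\,\ell_-(\mathbf u_2)\;\mathbf a_{L-2k}(z)\otimes\mathcal V ,$$

where $\mathcal V$ collects the other row factors. It is well defined because the right side has degree less than $L$ in $z$. It annihilates the column space of $\mathbf H$.

The left factor vectors of the competing decomposition span a space of dimension at most $R$ that contains this column space. Their images under $\Psi$ therefore span at most $8k$ dimensions. Since $L-2k\ge8k+1$, any $8k+1$ nonzero images with distinct generators would be independent. So the terms with $\ell_+(\mathbf u_1)\ell_-(\mathbf u_2)\ne0$ occupy at most $8k$ finite points.

Contract the first two factors of $\Delta$ with $\ell_+\otimes\ell_-$. The result has at most $8k$ poles, all simple, and degree at most $2k-I<-8k$. By the pole count it is zero. As $\mathcal T$ is symmetric in its binary factors, the same holds for every ordered pair of factors. Expanding in the basis $\mathbf v_+,\mathbf v_-$ over $\mathbb C(z)$, we obtain

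$$\Delta=\delta_+\mathbf v_+^{\otimes s}+\delta_-\mathbf v_-^{\otimes s}\tag{13}$$

with scalar rational functions $\delta_\pm$.

*Step 2: the terms at one point.* Let $Z_\pm$ be the set of $y\in\mathbb C$ for which the contraction of the first factor of $\mathcal U_y$ with $\ell_\mp$, evaluated at $y$, is nonzero. Let $n_y\in\{0,1,2\}$ count how many of the sets $Z_+,Z_-$ contain $y$.

If $y$ is not a node, taking residues in (13) gives

$$\mathcal U_y=\alpha_+\mathbf v_+(y)^{\otimes s}+\alpha_-\mathbf v_-(y)^{\otimes s},$$

with $\alpha_\pm\ne0$ exactly when $y\in Z_\pm$. This tensor has rank $n_y$. Since $s\ge3$, its decomposition into $n_y$ rank-1 terms is unique by Kruskal's theorem [16], applied with the factors grouped into three modes.

If $y$ is a node, then $\mathcal U_y=-\operatorname{Res}_y\Delta$ is symmetric by (13). The forms $\ell_+$ and $\ell_-$ are nonzero and proportional at $y$, and $\ell_+\otimes\ell_-$ annihilates $\mathcal U_y$. Choose a basis $\mathbf v_+(y),\mathbf v'$ of $\mathbb C^2$. In this basis, all entries of $\mathcal U_y$ with two or more indices $\mathbf v'$ vanish. Those with exactly one such index have a common value $\beta$.

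If $\beta=0$, then $n_y=0$. If $\beta\ne0$, then $\mathcal U_y$ has a $2\times2\times2$ subtensor with slices

$$\mathbf S_0=\begin{bmatrix}\alpha&\beta\\ \beta&0\end{bmatrix},\qquad\mathbf S_1=\begin{bmatrix}\beta&0\\0&0\end{bmatrix}.$$

The matrix $\mathbf S_1\mathbf S_0^{-1}$ is nonzero and nilpotent. It is not diagonalizable, so $\mathcal U_y$ has rank at least $3>n_y$.

Thus the decomposition has at least $|Z_+|+|Z_-|$ terms. It has strictly more if any term lies at a node or at $\infty$.

*Step 3: each curve needs $m$ terms.* Fix a sign and omit it from the notation. Contracting the first factor of (13) with the form $\ell$ of the opposite sign gives $\pm q\delta\,\mathbf v^{\otimes(s-1)}$. Since $\mathbf v$ never vanishes, $q\delta$ has only simple poles, located in $Z$ or at roots of $P$. At a root $x\notin Z$ of $P$, its residue is $1/(\sigma(x)\dot P(x))$ by (10). Moreover,

$$\deg(q\delta)\le k-I-(s-1)k=k-1-2m .\tag{14}$$

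Let $Q$ be a polynomial whose roots are the points of $Z$, all simple. Then $h=q\delta PQ$ is a polynomial. At a root $x\notin Z$ of $P$, the residue gives $h(x)\sigma(x)=Q(x)$. At a root $x\in Z$ of $P$, both $h$ and $Q$ vanish. Hence $P$ divides $Q-h\sigma$. By (14),

$$\deg(h\sigma)\le3k-1-m+\deg Q<\deg Q .$$

So $Q-h\sigma$ is a nonzero multiple of $P$ of degree $|Z|$. It follows that $|Z|\ge m$.

*Step 4: identification.* The decomposition has at most $R=2m$ terms, so equality holds in the counts of Steps 2 and 3. Thus $|Z_\pm|=m$, and no term lies at a node or at $\infty$. The bound (14) then improves by one, which gives $\deg h_\pm\le k-2$. After rescaling $Q_\pm$, and with it $h_\pm$, we have $Q_\pm=P_\pm+h_\pm\sigma_\pm$.

Now $\Delta$ has the form (11), it has no pole at a node, and the $Q_\pm$ have no root at a node. By Lemma IV.3, $h_\pm=\pm h_S$ for a zero-sum set $S$. The function $\Delta$ determines every $\mathcal U_y$, and by Step 2 these tensors determine the terms. The decomposition is therefore (12). ∎

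### E. From binary terms to harmonics

*Proof of Theorem IV.1.* Consider a binary term $c\,\mathbf a_I(y)\otimes\mathbf v^{\otimes s}$ with $c$, $y$ and $\mathbf v=(v_0,v_1)$ real. We assign to it the unit norm harmonic

$$\boldsymbol\Phi_I\mathbf a_I(y)\otimes\bigotimes_{n=2}^N\boldsymbol\Phi_{I_n}\boldsymbol\nu_{I_n}(\mathbf v)\otimes c\,\mathbf g .\tag{15}$$

The vector $\mathbf g\in\mathbb C^M$ depends on the setting, as listed below. Let $\mathcal X$ be the sum of the harmonics assigned to $D(P_+,P_-)$.

| Setting | $\mathbf g$ | Data kept by $\Lambda$ |
|---|---|---|
| Complex, $M=1$ | $1$ | the only snapshot |
| Complex, $M\ge2$ | $(v_0,v_1,0,\dots,0)$ | the first two snapshots |
| Unit norm | $(v_0+iv_1,0,\dots,0)$ | real and imaginary parts of the first snapshot |

Define a real-linear map $\Lambda$ into $\mathbb C^I\otimes(\mathbb C^2)^{\otimes s}$ as follows. Apply the inverse Cayley transforms, smooth each mode $n\ge2$ into $I_n-1$ binary factors, and keep the data listed in the table. In the last two settings the kept data form the $s$th binary factor, in agreement with (1).

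By Section II-C, $\Lambda$ sends every harmonic of the model to a binary term or to zero. It sends (15) to the original binary term. It is injective on tensors whose discarded snapshots vanish. Hence each decomposition (12) yields a decomposition of $\mathcal X$, and these are all different.

Conversely, $\Lambda$ maps any decomposition of $\mathcal X$ into at most $R$ harmonics to one of the decompositions (12). In particular, it has exactly $R$ terms. If snapshots were discarded, note that the $R$ vectors $\bigotimes_n\mathbf a_{I_n}(z_{r,n})$ of this decomposition are independent. Otherwise we could eliminate one of them by changing the last binary factors of the other terms, and $\mathcal T$ would be a sum of fewer than $R$ binary terms. The amplitudes in the discarded snapshots are therefore zero. By injectivity, the harmonics are those given by (15). This proves statement 1.

The generators do not depend on $\mathbf w$, and statement 2 follows from (8)–(10). Statement 3 follows from the explicit formulas, since $\gamma$ is needed only modulo $z^k$, where it is a finite binomial sum with rational coefficients.

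For statement 4, use $I-1+4k$ samples, with $K_1-1=L_1=L+2k$. Choose the other windows so that $\mathbf B_{\rm SS}$ receives $\lceil s/2\rceil$ binary factors and $\mathbf C_{\rm SS}$ receives the rest, including the snapshot factor if there is one. Both matrices have rank $R$ by Lemma IV.4. An additional sample preserves (3). ∎

## V. Discussion

### A. A lower bound for exact rank conditions

Fix the model, the format and $R$. A *rank criterion* consists of finitely many matrices $\mathbf F_j$ and a rule that decides from their ranks and the generators whether (2) is unique. The entries of $\mathbf F_j$ may depend arbitrarily on the generators. For fixed generators, they are polynomials of degree at most $d_j$ in the real and imaginary parts of the entries of $\mathbf C$. If $m_j$ is the smaller dimension of $\mathbf F_j$, we define the *cost* of the criterion as $\sum_jm_jd_j$.

The easily checked conditions in [6, Theorems IV.2–IV.5], with or without FBA, have this form. Their cost is polynomial in $R$ and the number of samples, even if all windows are tried. By Theorem III.1, a criterion of polynomial cost is always correct when $s\le2$.

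**Theorem V.1.** *In either model, let $s\ge3$, let $k\ge2$ be even, let $I_1\ge20k+3$ be odd, and let $R=I_1-1+(s-1)k$. Every rank criterion that decides uniqueness correctly for all sums of $R$ harmonics has cost at least*

$$\frac{2^{k-1}-1}{R}.$$

*For fixed $s$ and the largest admissible $k$, this is $2^{I_1/20-O(\log I_1)}$.*

*Proof.* Apply Theorem IV.1 with $W=2^{k-1}$ and

$$\mathbf w=(1,2,4,\dots,2^{k-2},-\tau),\qquad \tau\in[1,2^{k-1}].$$

The generators do not depend on $\tau$. Uniqueness fails exactly at the integers $\tau=1,\dots,2^{k-1}-1$.

By statement 2, the real and imaginary parts of the amplitudes are ratios of polynomials in $\tau$ of degree at most $R$, with a common denominator that has no zero on the interval. After clearing this denominator, a minor of $\mathbf F_j$ is a polynomial in $\tau$ of degree at most $Rm_jd_j$. So $\mathbf F_j$ falls below its maximal rank on the interval at no more than $Rm_jd_j$ points.

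All ranks are maximal at some non-integer $\tau$, where the criterion reports uniqueness. At each of the $2^{k-1}-1$ non-unique instances, some rank must therefore drop. Hence $R\sum_jm_jd_j\ge2^{k-1}-1$. ∎

### B. Checking uniqueness by other means

**Theorem V.2.** *Fix either model, values $I_2,\dots,I_N,M$ with $s\ge3$, and $\varepsilon>0$. Given $\mathcal X$ and a decomposition (2) with Gaussian rational parameters, deciding uniqueness is coNP-hard. This remains true if (2) is promised to be minimal, its generators have unit norm and are distinct in the first mode, and $R\le I_1+I_1^\varepsilon$.*

*Proof.* It is NP-complete to decide whether some subset of a list of positive integers sums to a positive target [17]. Append the negative of the target to the list. If the length is odd, also append an integer larger than the target. The resulting list $\mathbf w$ has even length $k$. It has a nonempty zero-sum set exactly when the original instance is solvable.

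Choose an odd $I_1\ge20k+3$, polynomially bounded in $k$, with $I_1^\varepsilon\ge(s+1)k$. Theorem IV.1 produces in polynomial time a decomposition with the promised properties. It is unique exactly when the original instance is unsolvable. ∎

In the complex model, statement 4 shows that these instances satisfy (3) after $4k\le I_1^\varepsilon$ samples are added in the first mode. The problem is thus already hard when the record is shorter than (3) requires by a vanishing fraction.

### C. Examples

*1) Number of decompositions:* For $s\le2$, the number of decompositions into at most $R$ harmonics is one or infinite. For $s\ge3$ and suitable $I_1$, every positive integer $j$ occurs. To obtain it, take one entry of $\mathbf w$ equal to $-1$, take $j-1$ entries equal to $1$, and pad with entries equal to $2$. Taking half of the entries equal to $1$ and half equal to $-1$ gives exactly $\binom{k}{k/2}$ decompositions.

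*2) The bound in Theorem III.2:* Consider one snapshot of a $43\times4$ array in the complex model, with $k=W=2$ and $R=46$. The list $(-1,2)$ gives a unique decomposition, and the list $(-1,1)$ gives exactly two. The two instances have the same generators. In this setting (3) depends only on the generators, so it fails for both. Hence $R\le I_1$ cannot be replaced by $R\le I_1+3$ in Theorem III.2.

### D. Scope

The lower bounds concern exact data and worst-case parameters. The constructed instances are ill-conditioned, and we make no claim about generic or well-separated harmonics. Their amplitude matrices have rank at most two, so they are outside the scope of the full column rank characterization in [6].

## VI. Conclusion

For arrays with one growing dimension and a fixed number of snapshots, we have classified the formats in which MHR uniqueness has an exact rank condition of polynomial cost. They are the formats with $s\le2$, and there spatial smoothing already provides the condition. In every other format, an exact rank criterion has exponential cost, and no polynomial-time algorithm decides uniqueness unless $\mathrm P=\mathrm{NP}$. In these formats the sufficient conditions of [6] may still be relaxed, but no rank criterion of polynomial cost is both necessary and sufficient.
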